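# A Tight Base-Accuracy Threshold for Pure Private Continual Release, Beyond Black-Box Transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

Gogate, Tomashevsky and Zhou turn a streaming tracker for a monotone, low-sensitivity statistic into a private continual-release algorithm with multiplicative error $\gamma$. For streams of length $m$, polynomial range and $\delta=1/\mathrm{poly}(m)$, they run the tracker with error $\Theta(\varepsilon\gamma^2/\log^2m)$. We show that for pure privacy this base accuracy is optimal up to a constant factor, even for transformations that are not black-box.

For $\varepsilon\le1$ and $\gamma\le1/10$, both at least $m^{-o(1)}$, we construct a monotone statistic of sensitivity one that can be tracked with error $O(\varepsilon\gamma^2/\log^2m)$ in $\mathrm{poly}(\log m,1/\varepsilon,1/\gamma)$ bits. Every one-pass $\varepsilon$-private algorithm with multiplicative error $\gamma$ needs $m^{\Omega(1)}$ bits, even if it is also allowed additive error $m^{\Omega(1)}$. For approximate privacy with $\delta\le1/m$, we determine the necessary base accuracy within a factor $O(\sqrt{\log m})$. It follows that pure event-level privacy can require exponentially more space than approximate privacy.

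The lower bound is unconditional and places no promise on the stream. The statistic is artificial, depends on the order of the updates, and has updates of $\mathrm{poly}(\log m,1/\gamma)$ bits.

## 1 Introduction

A streaming algorithm reads a sequence $D$ of $m$ updates once and keeps a short summary. Let $F_t(D)$ be the value of a statistic after $t$ updates. The algorithm is *$(\gamma,\rho,\beta)$-accurate* if, on every stream, with probability at least $1-\beta$ its outputs satisfy
$$|\bar F_t-F_t(D)|\le\gamma F_t(D)+\rho\qquad\text{for all }t\in[m].$$

**Differential privacy and continual release.** Under continual observation [DNPR10, CSS11], the whole output sequence must hide the presence of any one update. Gogate, Tomashevsky and Zhou [GTZ26] achieve this for monotone statistics of low sensitivity by applying private threshold tests to a non-private tracker. The tracker must be considerably more accurate than the final release. For polynomial range and $\delta=1/\mathrm{poly}(m)$, its multiplicative error, which we call the *base accuracy*, is $\Theta(\varepsilon\gamma^2/\log^2m)$. With a deterministic tracker, their mechanism is purely private.

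The base accuracy determines the space bounds in all their applications. It is needed because one update can move the tracker's estimate across its entire error interval. However, a private algorithm could inspect the tracker, run it on altered streams, or replace it altogether. A lower bound for post-processing the estimates would leave these options open.

> *How accurately must a monotone statistic be trackable in small space to guarantee that some small-space private algorithm for it exists?*

### 1.1 Main Result

Call a statistic *admissible* if it takes values in $[0,m]$, ignores null updates, never decreases along a stream, and has sensitivity at most one. Throughout,
$$H:=\frac{\log^2m}{\gamma},\qquad \log(1/0):=\infty .$$

**Theorem 1.1.** *There are absolute constants $c,C>0$ such that the following holds for all sufficiently large $m$. For any $\varepsilon\in[m^{-c},1]$, $\gamma\in[m^{-c},1/10]$ and $\delta\in[0,1/m]$, there is an admissible statistic $F$, with updates of $\mathrm{poly}(H)$ bits, that has both properties below.*

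1. ***Tracking.*** *For every $\beta\in(0,1)$, it has a $(\tau,0,\beta)$-accurate algorithm using $\mathrm{poly}(H/\varepsilon)+O(\log(1/\beta))$ bits, where*
$$\tau=\frac{C\varepsilon\gamma}{\sqrt{H\min\{H,\log(1/\delta)\}}}.$$
2. ***Private space.*** *Every $(\varepsilon,\delta)$-private, $(\gamma,m^c,1/3)$-accurate streaming algorithm for $F$ uses more than $m^c$ bits.*

The corresponding upper bound is a routine refinement of [GTZ26], proved in Appendix A.

**Proposition 1.2.** *There is an absolute constant $c'>0$ such that the following holds in the same parameter range. Suppose an admissible statistic has a $(\tau,0,1/3)$-accurate algorithm using $S$ bits, where*
$$\tau=\frac{c'\varepsilon\gamma}{\sqrt{H\min\{H,\log m\cdot\log(1/\delta)\}}}.$$
*Then it has an $(\varepsilon,\delta)$-private, $(\gamma,O(H/\varepsilon),3/m)$-accurate algorithm using $O(HS+H^2)$ bits.*

When $\varepsilon,\gamma\ge m^{-o(1)}$, these results locate the base accuracy at which $m^{o(1)}$ space can always be preserved. Up to constant factors, they give the following.

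| Privacy | Sufficient | Insufficient |
|---|---|---|
| $\delta=0$ | $\varepsilon\gamma^2/\log^2m$ | $\varepsilon\gamma^2/\log^2m$ |
| $\delta=m^{-A}$, constant $A\ge1$ | $\varepsilon\gamma^{3/2}/\log^2m$ | $\varepsilon\gamma^{3/2}/\log^{3/2}m$ |

Thus, for pure privacy, both the exponent of $\gamma$ and both logarithms in [GTZ26] are necessary. For approximate privacy a gap of $\sqrt{\log m}$ remains. The theorem limits general transformations and gives no lower bound for a particular natural statistic such as distinct elements. We make no attempt to optimize $c$.

### 1.2 Applications

A statistic whose base accuracy lies between the two rows of the table separates pure from approximate privacy. In Section 4 we show that for every constant $A$ there are a constant $\gamma$ and an admissible statistic for which $(1,m^{-A})$-privacy takes polylogarithmic space, while pure $1$-privacy takes $m^{\Omega(1)}$ space. For suitable inverse-polylogarithmic $\gamma$, the separation persists with negligible $\delta$ and a polylogarithmic privacy budget for the pure algorithm.

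### 1.3 Construction Overview

The stream begins with a preamble that describes weighted sets of names. Later updates query names, and the statistic grows with the weight queried. Our goal is to force every small-space algorithm to use weights that one update has slightly perturbed.

**Hiding the influential update.** The weights are the output of a layered automaton that reads many short *hints*. One hint perturbs the weights. The others must mostly agree with a reference sequence, so an algorithm cannot simply replace all hints. We encode the automaton so that a small-space reader can follow only a few paths. Such a reader cannot find the influential hint, and it forgets most hints as they pass.

**Removing the promise.** The tracker must also be accurate on malformed automata. The stream therefore first lists many automata with certificates. It then selects one and repeats the list without certificates. Fingerprints check that the lists agree. The certificates expose the automata's secrets, but they arrive before the reader knows which automaton matters.

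**Accumulating privacy loss.** The queries take the statistic through $\Theta(\log m/\gamma)$ thresholds. At each threshold, the time at which the release increases selects one of $\Theta(\log m)$ weights. We combine these selections into a product score whose mean is one when the influential hint is deleted and noticeably larger when it is present.

This score can be dominated by events much rarer than the error in our hiding argument. We handle this by choosing, after the preamble, which coordinates of the hint are relevant. A Fourier argument then converts closeness in total variation into a lower bound on the probability of *every* value of those coordinates.

### 1.4 Related Work

**Private transformations.** Geometric thresholds for monotone statistics appear in [FHO21]. Approximation algorithms were privatized for a single release in [BGMZ23, Tet22], and for continual release in [GTZ26, CGMS26]. Approximate-to-pure conversions appear in [BGMZ23, LWMW25, GTZ26].

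**Lower bounds on error.** Fingerprinting [BUV14, SU16] underlies many lower bounds for approximate privacy, and our score is an exponential version of a fingerprinting correlation. Embedding successive queries in a stream is due to [JRSS23]. For the maximum of many running sums, Li, Wang and Ye [LWY26] show that the optimal additive error is about $1/(\varepsilon\gamma)$ under pure privacy and $1/(\varepsilon\sqrt\gamma)$ under approximate privacy. Cohen et al. [CLNSS24] prove an $\Omega(\log m)$ bound for one online threshold, and our query schedule adapts their shrinking time scales. These bounds hold with unlimited memory. They do not apply in our regime, where unlimited memory makes the problem easy.

**Lower bounds on space.** The closest earlier results separate private from non-private space. Dinur et al. [DSWZ23] do so under a cryptographic assumption. Epasto, Lyu and Manurangsi [ELM26] do so unconditionally, for user-level privacy on turnstile streams satisfying a promise. Neither determines a base-accuracy threshold or separates pure from approximate privacy.

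**Bounded storage.** Our encoding uses the bounded-storage model [Mau92], which was applied to streaming separations in [KMNS21]. It is related to online obfuscation [GZ21] and streaming zero knowledge [CDGH24]. Lemma 3.3 is a form of multi-instance extraction [DSWZ23, GWZ23], which we prove using the partition of [GLMWZ16, GPW17]. Lemma 3.5 uses the known method of handling advice through many independent instances (see, e.g., [CGLQ20]).

## 2 Preliminaries

We use the model of [GTZ26]. A stream belongs to $(\mathcal U\cup\{\bot\})^m$, where $\bot$ is the null update. Two streams are *neighbors* if one is obtained from the other by replacing one update with $\bot$. Sensitivity at most one means that $|F_t(D)-F_t(D')|\le1$ for all neighbors and all $t$. Logarithms are natural unless marked, and $\mathrm{TV}$ is total variation distance.

**Definition 2.1 (Privacy).** An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-private if $\Pr[\mathcal M(D)\in\mathcal S]\le e^\varepsilon\Pr[\mathcal M(D')\in\mathcal S]+\delta$ for all neighbors $D,D'$ and all sets $\mathcal S$ of output sequences. The case $\delta=0$ is *pure* privacy.

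Integrating over level sets shows that every function $f$ with values in $[0,\Theta]$ satisfies
$$\mathbb E f(\mathcal M(D))\le e^\varepsilon\,\mathbb E f(\mathcal M(D'))+\delta\Theta.\tag{1}$$

**Space model.** Algorithms make one pass and cannot reread their outputs. Space is the number of bits kept between updates. The lower bound allows arbitrary time-dependent transitions and free access to an unlimited secret random tape. The upper bounds use only fresh randomness.

**Commonly used parameters.** Let $c_0\le1/200$ be a sufficiently small absolute constant and set $M=\lfloor m^{c_0}\rfloor$. The construction depends on $\gamma\in[M^{-1/8},1/10]$ and an integer $Q\in[10,\sqrt M]$. We assume that $m$ is large. All asymptotic estimates are uniform in $\gamma$ and $Q$.

| Parameter | Value | Description |
|---|---|---|
| $k$ | $\lfloor\log M/(50\gamma)\rfloor$ | Number of levels |
| $T_j$ | $M^{3/4}(1+10\gamma)^j$ | Threshold of level $j\in[k]$; at most $M^{0.95}$ |
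| $\ell$ | $\lfloor(\log m)/10\rfloor$ | Names per track |
| $\mathcal E_1,\dots,\mathcal E_k$ | Disjoint sets of size $2k\ell$ | Tracks of each level, with union $\mathcal E$ |
| $\Sigma$ | $[\ell]\times\{\pm1\}$ | Perturbations of one track |
| $p$ | $M^{18}$ | Number of layers |

## 3 Construction and Analysis

We first define the statistic and show how to track it. We then analyze what small memory and accuracy imply on a random stream, and compare these consequences with privacy.

**Weights.** For $x\in\mathbb Z_{8Q}$, let $|x|$ be its cyclic distance from zero. Given $u\in\mathbb Z_{8Q}^\ell$ and *names* $\nu\in[m]^\ell$, let $W(u,\nu)$ be the multiset formed by taking $\max\{0,Q-|u_h|\}$ copies of $\nu_h$ for each $h\in[\ell]$.

Identify $(h,\sigma)\in\Sigma$ with the vector that equals $\sigma$ in coordinate $h$ and zero elsewhere. Adding such a vector to $u$ inserts or removes at most one element of $W(u,\nu)$.

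**Automata.** A *hint* is an element of $\Sigma^{\mathcal E}$. A *specification* consists of a pair $(u_\alpha,\nu_\alpha)$ for each track $\alpha\in\mathcal E$, a special layer $i\in[p]$, and reference hints $z_t$ for $t\in[p]\setminus\{i\}$.

It defines an automaton with states $(\alpha,d,s)\in\mathcal E\times\{0,\dots,M^5\}\times\Sigma$. There are at most $M^6$ states. Track $\alpha$ starts in state $(\alpha,0,(1,1))$ and reads $p$ letters from $\Sigma$.

- At layer $t\ne i$, it increments $d$, up to the cap $M^5$, if the letter differs from $z_{t,\alpha}$.
- At layer $i$, it replaces $s$ by the letter.
- At the end, it outputs $(d,W(u_\alpha+s,\nu_\alpha))$ if $d<M^5$, and $(d,\emptyset)$ otherwise.

**Programs.** Independently for each layer $t=0,\dots,p$, assign to the states uniformly random disjoint sets of $M^{40}$ *labels* from $[M^{78}]$. Form the following objects.

- A header contains a uniformly random layer-$0$ label of each start state.
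- Table $t\in[p]$ is indexed by a label and a letter. If the label belongs to a state in layer $t-1$, the entry is an independent uniform layer-$t$ label of its successor under that letter. Otherwise the entry is $0$.
- Table $p+1$ maps each layer-$p$ label of a state to that state's output, and all other labels to $0$.

Each table has at most $M^{79}$ entries of $b=O(\ell Q\log m)$ bits. Put $b'=2b+2\lceil\log_2m\rceil$, and let $\mathrm{pr}:\mathbb F_{2^{b'}}\to\mathbb F_2^b$ be a fixed linear surjection. To *mask* a table $\mathsf T$, first write an independent uniform key $X_j\in\mathbb F_{2^{b'}}$ for every index $j$. After all the keys, write the pairs
$$\bigl(R_j,\ \mathsf T(j)+\mathrm{pr}(X_jR_j)\bigr),$$
where the $R_j$ are independent uniform field elements. A reader who knows $j$ in advance can recover $\mathsf T(j)$ by storing one key.

A *program* is the header followed by the masked tables, in order. A bit string is *valid* if it can arise in this way. Given all the choices above, validity can be checked in time $M^{O(1)}$. By the Cook–Levin theorem, there is therefore a CNF formula $\Phi$ of size $M^{O(1)}$ such that $\pi$ is valid exactly when $\Phi(\pi,w)$ holds for some *certificate* $w$.

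**Well-formed strings.** A bit string is *well formed* if it consists of the following three parts, where $\Phi(\pi_\vartheta,w_\vartheta)$ holds for every $\vartheta\in[M^8]$.

1. For each $\vartheta$ in turn, one copy of $(\pi_\vartheta,w_\vartheta)$ for every clause of $\Phi$.
2. An index $\theta\in[M^8]$.
3. The programs $\pi_1,\dots,\pi_{M^8}$.

All well-formed strings have the same length $n=M^{O(1)}$, with an absolute exponent. Set $L=10nM^3+1$. We choose $c_0$ so that $nL\le m/2$.

**Parsing a stream.** There are four disjoint kinds of update: bits, hints, a *tick*, and *queries* $(\alpha,x)\in\mathcal E\times[m]$. Discard all null updates. If fewer than $nL$ updates remain, the statistic and its estimate are zero. Otherwise the first $nL$ form the *preamble* $P$, and the rest form the *tail* $Y$.

Cut $P$ into $n$ blocks of length $L$. The bit of a block is its more frequent bit, with ties broken toward $0$. These bits form a string $x(P)$. The hint of a block is its first hint, or a fixed default if it has none. An update is a *stray* if it differs from the bit of its block; in particular, every hint is a stray. Define the irregularity
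$$\mathrm{irr}(P)=\frac{\#\text{strays}}n+\frac1L\sum_{\text{hints in }P}(\text{distance to the nearest block center}).$$

Suppose $x(P)$ is well formed. The $t$-th hint of a program in Part 3 is the hint of the block holding the last bit before its table $t$. Evaluate the selected program $\pi_\theta$ on its hints, with track $\alpha$ reading coordinate $\alpha$ of each. Call the output $(d_\alpha,V_\alpha)$. Let $n_{\alpha,x}$ count the queries $(\alpha,x)$ in $Y$, and put
$$\mathrm{cov}_\alpha=\min\Bigl\{1,\ \frac{16}{\ell Q}\sum_{x\in V_\alpha}\min\{1,n_{\alpha,x}/M\}\Bigr\},$$
$$\widehat G_\alpha(P,Y)=\max\Bigl\{0,\ \mathrm{cov}_\alpha-\frac{d_\alpha}{M^5}-\frac{\mathrm{irr}(P)}{M^3}\Bigr\}.$$
The sum counts multiplicities. If $x(P)$ is not well formed, put $\widehat G_\alpha=0$.

**The statistic.** For preambles $P,P'$, let $\mathrm{ed}(P,P')$ be $nL$ minus the length of their longest common subsequence. This is a metric. Define
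$$G_\alpha(P,Y)=\max_{P'}\bigl\{\widehat G_\alpha(P',Y)-\mathrm{ed}(P,P')/M\bigr\}\in[0,1],$$
$$F=\max_{j\in[k],\ \alpha\in\mathcal E_j}\ \min\Bigl\{\frac{\#\text{ticks in }Y}{4},\ T_j\Bigr\}\,(1+10\gamma G_\alpha).$$
The estimate $\widehat F$ is given by the same formula with $\widehat G_\alpha$ in place of $G_\alpha$.

### 3.1 Tracking

**Lemma 3.1 (Structural properties).** *The statistic $F$ is admissible.*

*Proof.* It ignores null updates and lies in $[0,2T_k]$. It is zero until the preamble is complete. After that, appending an update cannot decrease any quantity in the maximum.

Inserting an update anywhere in a stream with a complete preamble moves $P$ by at most one in $\mathrm{ed}$ and inserts one update into $Y$. Since $|V_\alpha|\le\ell Q$, each $G_\alpha$ changes by at most $17/M$. Hence $F$ changes by at most $1/2+17T_k/M\le1$. For shorter streams, both values are zero. ∎

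**Lemma 3.2 (Small-space tracking).** *Let $\tau=330\gamma/(\ell Q)$. On every stream, $\widehat F\le F\le(1+\tau)\widehat F$. With probability at least $1-\beta$, one can compute $\widehat F$ at all times using $\mathrm{poly}(k,\ell,Q)+O(\log(1/\beta))$ bits.*

*Proof.* Clearly $\widehat G_\alpha\le G_\alpha$. For the approximation claim, it suffices to show that
$$\widehat G_\alpha(P',Y)\le\widehat G_\alpha(P,Y)+33/(\ell Q)\tag{2}$$
whenever $\mathrm{ed}(P,P')<M$ and the left side is positive. In that case $x(P')$ is well formed and $\mathrm{irr}(P')<M^3$, so $P'$ has fewer than $L/10$ strays.

Align the preambles along a longest common subsequence. Each has fewer than $M$ unmatched updates, and matched positions differ by less than $M$. Within a block of $P$, all but at most $3M$ updates are therefore matched into the same block of $P'$. It follows that $x(P)=x(P')$ and that $P$ has at most $3Mn$ more strays than $P'$. Moving the matched hints increases the second term of $\mathrm{irr}$ by at most $M/10$, and unmatched hints add at most $M/2$. Thus $\mathrm{irr}(P)\le\mathrm{irr}(P')+4M$.

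At most $4M^3$ hints of $P'$ lie at distance $L/4$ or more from the nearest center. No other matched hint can change blocks. So at most $10M^3$ blocks have different hints in $P$ and $P'$, and the two values of $d_\alpha$ differ by at most $10M^3$.

If either value equals $M^5$, the left side of (2) is at most $10M^{-2}$. Otherwise both multisets $V_\alpha$ are within one element of the same $W(u_\alpha,\nu_\alpha)$. The two values of $\mathrm{cov}_\alpha$ then differ by at most $32/(\ell Q)$, and the penalties add at most $14M^{-2}$. This proves (2).

To compute $\widehat F$, read off the bits and hints block by block and maintain $\mathrm{irr}(P)$ with counters. Check each clause of $\Phi$ on its own copy of $(\pi_\vartheta,w_\vartheta)$. Use polynomial fingerprints to compare consecutive copies, and to compare the program lists in Parts 1 and 3. There are at most $m$ comparisons of strings of length at most $m$, so a random point in a field of size at least $m^2/\beta$ suffices.

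While $\pi_\theta$ passes, keep one label and one key per track. Each hint arrives before its table, so the required index is known in time. In the tail, count the ticks and the queries $(\alpha,x)$ with $x\in V_\alpha$. ∎

### 3.2 Memory

A *random instance* is generated as follows. Choose $u=(u_\alpha)$, $\nu=(\nu_\alpha)$, $i$, and hints $z=(z_1,\dots,z_p)$ independently and uniformly. Generate a program from the specification $(u,\nu,i,(z_t)_{t\ne i})$, and supply it with the hints $z$. Write
$$Z=z_i,\qquad v_\alpha=u_\alpha+Z_\alpha .$$
Track $\alpha$ then outputs $(0,W(v_\alpha,\nu_\alpha))$. The program itself does not depend on $Z$. Since $u$ is uniform, the variables $v,\nu,z,i$ are mutually independent.

A *random preamble* uses $M^8$ independent instances and a uniform index $\theta$. Each certificate is the lexicographically first one for its program. Write each bit $L$ times, and replace the center of each designated block by its hint. This gives $\mathrm{irr}(P)\le1$.

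In this subsection algorithms are deterministic, and $Z'$ denotes an independent uniform hint. We first show that reading a masked table amounts to making few queries.

**Lemma 3.3 (Masked tables).** *Suppose an algorithm with $q$ bits starts in a fixed state and reads a masked table with $N\le m$ entries. There is a randomized simulator that makes at most $q$ nonadaptive queries and, for every table, reproduces the final state within total variation distance $2^{-q}+\sqrt{N/m}$.*

*Proof.* Partition the key vectors by the state reached after reading them. Refine each class into cells as follows. Given the set $\mathcal X$ of remaining vectors in the class, choose an inclusion-maximal index set $I$ for which some value $x_I$ satisfies
$$\Pr_{X\in\mathcal X}[X_I=x_I]\ge2^{-b'|I|/2}.$$
The empty set qualifies. Remove the cell $\{X\in\mathcal X:X_I=x_I\}$ and repeat.

If $|I|>q$, then $\mathcal X$ has measure at most $2^{-b'|I|/2}\le2^{-2q}$. Apply this at the first such step in each of the at most $2^q$ classes. The cells with $|I|>q$ have total measure at most $2^{-q}$.

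Fix a cell. By maximality, for every $J$ disjoint from $I$, each value of $X_J$ has probability at most $2^{-b'|J|/2}$ in the cell. Consider the masks $\mathrm{pr}(X_jR_j)$ for $j\notin I$, conditional on $R$, and one of their Fourier coefficients with support $J\neq\emptyset$. Its square, averaged over $R$, equals $\Pr[X_J=X'_J]$ for independent $X,X'$ from the cell. This is because $(X_j-X_j')R_j$ is uniform whenever $X_j\ne X_j'$.

The expected sum of the squared nonconstant coefficients is thus at most
$$(1+2^{b-b'/2})^N-1\le2N/m.$$
By Parseval and Cauchy–Schwarz, these masks are within $\sqrt{N/m}$ of uniform, jointly with $R$.

The simulator samples the keys and finds their cell. If $|I|>q$, it outputs an arbitrary state. Otherwise it queries $I$ and continues the algorithm, using the true masked entries on $I$ and uniform strings elsewhere. ∎

**Lemma 3.4 (One instance).** *Suppose an algorithm with $q=M^9$ bits reads a random instance from a fixed state and ends in state $S$. Then*
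$$\mathrm{TV}\bigl((S,v,\nu,Z),(S,v,\nu,Z')\bigr)=O(M^{-4}).$$

*Proof.* Fix the hints and apply Lemma 3.3 to each table in turn. This gives a simulator that knows $z$, reads the header, and makes at most $q$ queries to each table, in order. The error is at most $(p+1)(2^{-q}+\sqrt{M^{79}/m})=O(M^{-4})$.

Call a label of a layer *seen* if the header or a query has returned it for that layer. Modify the experiment so that queries at unseen labels return $0$.

The label sets of layer $t$ are independent of the queries to table $t$. Two labels returned by that table therefore coincide with probability at most $q^2/M^{40}$. If there is no collision, symmetry shows that the returned labels are uniformly random distinct labels. Given their values, any other label belongs to a state of that layer with probability at most $M^{46}/(M^{78}-q)$. The same holds for the header. Hence the probability that a collision occurs or the modification changes an answer is
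$$O(pq^2M^{-40}+pqM^{-32})=O(M^{-4}).$$

Up to this error, we may answer queries at seen labels in tables $1,\dots,p$ by uniformly random distinct labels. Each of the at most $q$ seen labels of layer $p$ then corresponds to a unique track $\alpha$ and word in $\Sigma^p$. These words are generated without using $i$.

Let $d$ be the Hamming distance of such a word from $(z_{1,\alpha},\dots,z_{p,\alpha})$. If $d>M^5$, the last table returns $(M^5,\emptyset)$. If $d\le M^5$, then except with probability $M^5/p$ the word equals $z_{i,\alpha}$ at layer $i$. In that case the answer is determined by $d$ and $W(v_\alpha,\nu_\alpha)$.

At a further cost of $qM^5/p=M^{-4}$, we may thus replace $S$ by a $q$-bit variable $\widetilde S$ generated from $(z,v,\nu)$ and independent randomness. All these replacements hold jointly with $(z,v,\nu,i)$. The hints are independent given $(v,\nu)$, so
$$\sum_{t=1}^p I(z_t;\widetilde S\mid v,\nu)\le q\log2 .$$
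Since $i$ is independent of $(\widetilde S,z,v,\nu)$, Pinsker's inequality bounds the required distance for $\widetilde S$ by $\sqrt{q/p}\le M^{-4}$. ∎

We next account for what the algorithm remembers from the certificates.

**Lemma 3.5 (The whole preamble).** *Suppose an algorithm with $M$ bits reads a random preamble and ends in state $S$. Let $v,\nu,Z$ belong to the selected instance $\theta$. Then*
$$\mathrm{TV}\bigl((S,\theta,v,\nu,Z),(S,\theta,v,\nu,Z')\bigr)\le M^{-3}.$$

*Proof.* Put $K=M^8$. Give each instance $\vartheta$ an independent uniform sign $B_\vartheta$ and a challenge $C_\vartheta$. The challenge consists of its $(v,\nu)$, together with its $Z$ if $B_\vartheta=1$ and a fresh uniform hint otherwise. The distance in the lemma equals $\mathbb E[B_\theta\, g(S,\theta,C_\theta)]$ for an optimal guessing function $g$ with values $\pm1$.

Fix a possible state $s_0$ after Part 1, without conditioning on reaching it. Run $K$ copies of the algorithm from $s_0$. Copy $\vartheta$ reads the index $\vartheta$, then reads Part 3, and ends in state $S_\vartheta$. Define
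$$A(s_0)=\sum_{\vartheta=1}^K B_\vartheta\,g(S_\vartheta,\vartheta,C_\vartheta).$$
The actual state after Part 1 does not depend on $\theta$, so the distance is at most $\mathbb E\max_{s_0}A(s_0)/K$.

Let $\Pi_\vartheta$ be the joint state of all copies after instance $\vartheta$, with $\Pi_0$ their fixed joint state before Part 3. It has $KM=M^9$ bits. Conditioning on all $\Pi_\vartheta$ and $C_\vartheta$ imposes a separate condition on each instance. Under this conditioning the guesses are fixed and the signs $B_\vartheta$ are independent.

The absolute conditional mean $\mu_\vartheta$ of $B_\vartheta$ depends only on $(\Pi_{\vartheta-1},\Pi_\vartheta,C_\vartheta)$. By Lemma 3.4, its expectation given the earlier instances and challenges is at most some $\mu=O(M^{-4})$. Thus, for $\zeta>0$,
$$\mathbb E e^{\zeta A(s_0)}\le\mathbb E\prod_\vartheta(\cosh\zeta+\mu_\vartheta\sinh\zeta)\le(\cosh\zeta+\mu\sinh\zeta)^K\le e^{K(\zeta^2/2+\mu\zeta)}.$$
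Summing over the $2^M$ choices of $s_0$ and applying Jensen's inequality gives
$$\frac1K\mathbb E\max_{s_0}A(s_0)\le\frac{M\log2}{\zeta K}+\frac\zeta2+\mu .$$
Taking $\zeta=M^{-7/2}$ finishes the proof. ∎

The last lemma of this subsection turns the distance bound into a pointwise bound on a random marginal.

**Lemma 3.6 (Pointwise domination).** *Let $Z\in\Sigma^{\mathcal E}$ have total variation distance $\Delta$ from uniform. Choose tracks $\alpha_j\in\mathcal E_j$ independently and uniformly. Let $\omega\in[0,1]$ be the minimum density of $(Z_{\alpha_1},\dots,Z_{\alpha_k})$ with respect to the uniform law on $\Sigma^k$. Then $\mathbb E\omega\ge1-3\sqrt\Delta$.*

*Proof.* Let $f$ be the minimum of $1$ and the density of $Z$. Under the uniform law, $\mathbb Ef=1-\Delta$ and $\mathrm{Var}f\le\mathbb E(1-f)^2\le\Delta$.

Identify $\Sigma$ with $\mathbb Z_{2\ell}$. Averaging out the unchosen coordinates retains exactly the Fourier characters supported on the chosen tracks. Let $p_\chi$ be the probability that the character $\chi$ is retained. Then
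$$\mathbb E\omega\ge1-\Delta-\sum_{\chi\ne1}p_\chi|\widehat f(\chi)|.$$
A retained character uses at most one track in each level, so
$$\sum_\chi p_\chi^2=\Bigl(1+\frac{2k\ell(2\ell-1)}{(2k\ell)^2}\Bigr)^k\le e.$$
Cauchy–Schwarz and Parseval give $\mathbb E\omega\ge1-\Delta-\sqrt{e\Delta}\ge1-3\sqrt\Delta$. ∎

### 3.3 Accuracy

From now on, $u,v,\nu,Z$ refer to the selected instance. Choose independent uniform tracks $\alpha_j\in\mathcal E_j$. The tail has one phase for each $j=1,\dots,k$.

Phase $j$ first raises the total number of ticks to $\lceil4T_j\rceil$. It then has $U=\lfloor\sqrt m\rfloor$ *rounds*, each consisting of $M$ copies of one query to track $\alpha_j$. To choose the queried names, set $t_1=1$ and draw independent gaps
$$t_{h+1}-t_h\sim\mathrm{Geom}(21^{h-\ell}),\qquad1\le h<\ell,$$
where $\mathrm{Geom}(\phi)$ is supported on the positive integers and has mean $1/\phi$. Round $t_h$, if it exists, queries $\nu_{\alpha_j,h}$. Every other round queries a fresh uniform name. Each phase has its own independent schedule.

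The tail has at most $M+kUM\le m/2$ updates. Padding with $\bot$ gives a random stream $D$ of length $m$.

Given an output sequence, let $r_j$ be the first round of phase $j$ at whose end the output exceeds $(1+5\gamma)T_j$. Put $r_j=U$ if there is none. Let $y_j$ be the largest $h$ with $t_h\le r_j$. Call an index $h$ *live* in phase $j$ if $|v_{\alpha_j,h}|\le Q+1$, and *dead* otherwise.

**Lemma 3.7 (Crossings select live indices).** *For any $(\gamma,\sqrt M,1/3)$-accurate algorithm run on $D$, and any $j\in[k]$, the index $y_j$ is live with probability at least $3/5$.*

*Proof.* If $h$ is dead, then $\nu_{\alpha_j,h}$ receives weight zero under every perturbation of $u_{\alpha_j}$. It therefore affects neither the program, its certificate, nor any other phase. We may equivalently generate phase $j$ by drawing an independent filler name for every round and overwriting only the rounds $t_h$ with $h$ live.

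Each of the following holds with probability $1-o(1)$.

- We have $t_\ell\le U$, since $\mathbb Et_\ell\le21^\ell\le m^{0.31}$.
- No filler equals a live name, since $U\ell/m=o(1)$.
- We have $|W(v_{\alpha_j},\nu_{\alpha_j})|\ge\ell Q/16$. This follows from Hoeffding's inequality, as the $\ell$ weights are independent, lie in $[0,Q]$, and have mean $Q/8$.

Suppose these hold and the algorithm is accurate. Before the first live round, all tracks of level at least $j$ have zero coverage, and lower levels contribute at most $T_j$. Hence $\widehat F\le T_j+1$. At the end of the last live round, $\mathrm{cov}_{\alpha_j}=1$, so $\widehat F\ge(1+9\gamma)T_j$.

In Lemma 3.2 we have $\tau=o(\gamma)$, and also $\sqrt M=o(\gamma T_j)$. The output is therefore at most $(1+2\gamma)T_j$ in the first case and at least $(1+7\gamma)T_j$ in the second. So with probability at least $2/3-o(1)$, the round $r_j$ lies between the first and last live rounds, inclusive.

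Now condition on the algorithm's coins, $v$, the preamble, the tracks, the live names and the earlier phases. Fix consecutive live indices $h<h'$ and a round $r$. Condition also on the fillers and on $t_1,\dots,t_h$, where $t_h\le r$. On the event $t_{h'}>r$, these data determine the first $r$ rounds and hence whether $r_j=r$. Thus $r_j=r$ reveals nothing further about the remaining gaps.

Write $\phi=21^{h-\ell}$, $g=t_{h+1}-t_h$, $g'=t_{h'}-t_{h+1}$ and $x=r-t_h$. For $\phi'>\phi$ we have $\mathbb E(1-\phi)^{-\mathrm{Geom}(\phi')}=(1-\phi/\phi')^{-1}$. Consequently,
$$\Pr[g+g'>x]\le(1-\phi)^x\,\mathbb E(1-\phi)^{-g'}\le\Pr[g>x]\prod_{s\ge1}\frac1{1-21^{-s}}\le\frac{20}{19}\Pr[g>x].$$
Given $r_j=r$ and $t_h\le r<t_{h'}$, we therefore have $y_j=h$ with probability at least $19/20$. If $r_j$ is the last live round, then $y_j$ is live as well. The required probability is at least $2/3-o(1)-1/20\ge3/5$. ∎

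### 3.4 Main Result

We can now compare the consequences of small memory and accuracy with privacy.

**Theorem 3.8.** *Let $\varepsilon>0$ and $\delta\ge0$. Suppose an $(\varepsilon,\delta)$-private, $(\gamma,\sqrt M,1/3)$-accurate algorithm for $F$ uses at most $M$ bits. Then for every $a\in(0,1]$,*
$$\Bigl(1-\frac1M\Bigr)^2\exp\Bigl(\frac{ak}{20Q}\Bigr)\le e^\varepsilon+\delta M\exp\Bigl(\frac{ak}{2Q}+5a^2k\ell\Bigr).\tag{3}$$

*Proof.* Define $\psi:\mathbb Z_{8Q}\to[-1,1]$ by $\psi(x)=-x/(2Q)$ for $-2Q\le x\le2Q$, and $\psi(x)=(x-4Q)/(2Q)$ for $2Q\le x\le6Q$. Write $Z_{\alpha_j}=(h_j,\sigma_j)$, and define the nonnegative score
$$\Lambda=\prod_{j=1}^k\Lambda_j,\qquad\Lambda_j=1-a+a\ell\,\mathbf 1[h_j=y_j]\bigl(1+\sigma_j\psi(u_{\alpha_j,y_j})\bigr).$$
Put $\eta=a/(2Q)\le1/20$ and $\Theta=M\exp(k\eta+5a^2k\ell)$.

*Without the influential hint.* Let $D'$ be $D$ with the update carrying $Z$ replaced by $\bot$. Then $Z$ is uniform and independent of $D'$, $u$, the tracks and the schedules, jointly. If the $y_j$ are computed from the output on $D'$, averaging over $Z$ gives $\mathbb E\Lambda=1$. Apply (1) for each outcome of the randomness defining the streams, and then average. On $D$ we obtain
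$$\mathbb E\min\{\Lambda,\Theta\}\le e^\varepsilon+\delta\Theta.\tag{4}$$

*With the influential hint.* Let $O$ consist of the algorithm's coins, its state after the preamble of $D$, the variables $\theta,v,\nu$, and the tracks, schedules and fresh names used in the tail. Then $O$ determines all the $y_j$.

The tracks, schedules and fresh names are independent of the instances and the preamble. Apply Lemma 3.5 for each setting of the coins, and then Lemma 3.6 to the conditional law of $Z$. Given $O$, the vector $(Z_{\alpha_j})_j$ has density at least some $\omega(O)\in[0,1]$, where by concavity of the square root
$$\mathbb E\omega\ge1-3M^{-3/2}\ge1-1/M.$$

When $h_j=y_j$, we have $u_{\alpha_j,y_j}=v_{\alpha_j,y_j}-\sigma_j$. So for fixed $O$, the factor $\Lambda_j$ is a function of $Z_{\alpha_j}$ alone. Let $\mathbb E_0$ denote expectation with $O$ fixed and these $k$ coordinates independent and uniform. Then
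$$\mathbb E_0\Lambda_j=1+\eta\xi_j,\qquad\xi_j=Q\bigl(\psi(v_{\alpha_j,y_j}-1)-\psi(v_{\alpha_j,y_j}+1)\bigr).$$
Always $|\xi_j|\le1$, and $\xi_j=1$ when $y_j$ is live. Lemma 3.7 gives $\mathbb E\xi_j\ge1/5$.

The variance of $\Lambda_j$ under $\mathbb E_0$ is at most $4a^2\ell$, and its mean lies in $[0.95,1+\eta]$. Hence $\mathbb E_0\Lambda_j^2\le(1+\eta+5a^2\ell)\,\mathbb E_0\Lambda_j$. Multiplying over $j$ gives $\mathbb E_0\Lambda^2\le(\Theta/M)\,\mathbb E_0\Lambda$. Using $\min\{\Lambda,\Theta\}\ge\Lambda-\Lambda^2/\Theta$ and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we get
$$\mathbb E_0\min\{\Lambda,\Theta\}\ge\Bigl(1-\frac1M\Bigr)\exp\Bigl(\eta\sum_j\xi_j-k\eta^2\Bigr).$$

The truncated score is nonnegative, so its true expectation given $O$ is at least $\omega$ times the left side. Moreover, $\mathbb E[\omega\sum_j\xi_j]\ge k/5-k/M$. Jensen's inequality, with weights $\omega/\mathbb E\omega$, now yields
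$$\mathbb E\min\{\Lambda,\Theta\}\ge\Bigl(1-\frac1M\Bigr)^2\exp\Bigl(k\eta\Bigl(\frac15-\frac1M-\eta\Bigr)\Bigr)\ge\Bigl(1-\frac1M\Bigr)^2e^{k\eta/10}.$$
Together with (4), this proves (3). ∎

*Proof of Theorem 1.1.* Take $c=c_0/10$. Then $\varepsilon,\gamma\ge M^{-1/8}$ and $m^c\le\sqrt M$. Set
$$H_\delta=\min\{H,\log(1/\delta)\},\qquad a=\sqrt{H_\delta/H},\qquad Q=\Bigl\lfloor\frac{ak}{60\varepsilon}\Bigr\rfloor .$$
We have $k\ell=\Theta(H)$ and $k\ell\le H/500$. Since $H_\delta\ge\log m$, we have $ak=\Omega(\sqrt{\log m})$, so $Q\ge10$. Also $Q\le M^{1/4}\log M\le\sqrt M$.

Lemmas 3.1 and 3.2 give an admissible statistic and a tracker with the stated space. Its error is
$$\frac{330\gamma}{\ell Q}=O\Bigl(\frac{\varepsilon\gamma}{ak\ell}\Bigr)=O\Bigl(\frac{\varepsilon\gamma}{\sqrt{HH_\delta}}\Bigr).$$
Each update has $O(k^2\ell\log\ell+\log m)=\mathrm{poly}(H)$ bits.

Suppose a private algorithm as in the theorem used at most $m^c$ bits. Our choice of $Q$ gives $60\varepsilon\le ak/Q\le66\varepsilon$, and $5a^2k\ell\le H_\delta/100$. Inequality (3) then implies
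$$(1-2/M)e^{3\varepsilon}\le e^\varepsilon+e^{33}M\delta^{0.99}\le e^\varepsilon+1/M.$$
This forces $\varepsilon=O(1/M)$, contradicting $\varepsilon\ge M^{-1/8}$. ∎

## 4 Applications

We first show that a small $\delta$ cannot always be removed in small space.

**Corollary 4.1.** *There is an absolute constant $c''>0$ such that, for large $m$, $\varepsilon\in[m^{-c},1]$ and $\gamma\in[m^{-c},c'']$, some admissible statistic has both properties below.*

1. *It has an $(\varepsilon,m^{-c''/\gamma})$-private, $(\gamma,O(H/\varepsilon),3/m)$-accurate algorithm using $\mathrm{poly}(H/\varepsilon)$ bits.*
2. *Every $(\varepsilon,0)$-private, $(\gamma,m^c,1/3)$-accurate algorithm for it uses more than $m^c$ bits.*

*Proof.* Use the statistic from Theorem 1.1 for pure privacy. Its tracker has error $C\varepsilon\gamma/H$. For $\delta=m^{-c''/\gamma}$, Proposition 1.2 requires error $c'\varepsilon\gamma/(\sqrt{c''}H)$. It suffices to take $c''=\min\{1/10,(c'/C)^2\}$. ∎

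Setting $\varepsilon=1$ and $\gamma=c''/A$ gives the separation at constant accuracy described in Section 1.2. For comparison, the conversion in [GTZ26, Appendix A] purifies a sequence of geometric thresholds once $\delta\le m^{-C'(\log m)/\gamma}$, for a constant $C'$. Corollary 4.1 shows that this exponent is within $O(\log m)$ of necessary, even if the algorithm may be redesigned.

With a smaller $\gamma$, the pure algorithm can also be given a much larger privacy budget.

**Corollary 4.2.** *Fix $A\ge1$, and let $g=\log^Am$ and $\gamma=g^{-6}$. For large $m$, some admissible statistic has all three properties below.*

1. *It has a $(1/g,e^{-g})$-private, $(\gamma,\mathrm{polylog}\,m,3/m)$-accurate algorithm using $\mathrm{polylog}\,m$ bits.*
2. *With unrestricted space, the same accuracy is achievable under $(1/g,0)$-privacy.*
3. *Every $(g,0)$-private, $(\gamma,m^c,1/3)$-accurate algorithm for it uses more than $m^c$ bits.*

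*Proof.* Use the construction with $Q=\lfloor k/(60g)\rfloor$. If the third property failed, Theorem 3.8 with $a=1$ would give $(1-1/M)^2e^{3g}\le e^g$, which is false.

The tracker uses polylogarithmic space and has error $O(\gamma g/H)$. For privacy $(1/g,e^{-g})$, Proposition 1.2 accepts error $c'\gamma/(g^2\sqrt H)$. Since $\sqrt H=g^3\log m$, the tracker is accurate enough. This proves the first property. For the second, apply Proposition 1.2 to the exact tracker that stores the stream. ∎

## A The Upper Bound

We follow the wrapper of [GTZ26], with three changes. We test the estimate on a logarithmic scale, allow advanced composition as in [LWY26], and set the tracker's failure probability separately from that of the threshold tests. We use the following standard facts.

**AboveThreshold** ([DR14]; [GTZ26, Appendix C]). This test reads up to $m$ values, stores one threshold perturbed by Laplace noise, and fires at most once. With parameters $\Delta$ and $\varepsilon_0$, its firing-time distributions on two sequences at $\ell_\infty$ distance at most $\Delta$ are within a factor $e^{\varepsilon_0}$. With probability at least $1-\beta'$, all its comparisons are correct up to $(6\Delta/\varepsilon_0)\log((m+1)/\beta')$.

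**Composition** ([DR14, Section 3.5]). A collection of $N$ independent $(\varepsilon_0,0)$-private mechanisms is $(N\varepsilon_0,0)$-private. For $\varepsilon_0\le1$ and any $\delta'\in(0,1)$, it is also $(\varepsilon_0\sqrt{2N\log(1/\delta')}+2N\varepsilon_0^2,\delta')$-private.

**Purification** ([GTZ26, Theorem A.1]). Suppose an $(\varepsilon,\delta')$-private mechanism has finite range $\mathcal R$ and $\delta'\le\varepsilon/(m|\mathcal R|)$. Replacing its output, with probability $1/m$, by a uniform element of $\mathcal R$ makes it $(\varepsilon,0)$-private.

*Proof of Proposition 1.2.* Put $N=\lceil8\log(1+m)/\gamma\rceil$ and $\beta=\varepsilon/(12m(m+1)^N)$. Then $\log(1/\beta)=O(H)$. The median $\widetilde F_t$ of $O(H)$ independent trackers, truncated below at zero, is $(\tau,0,\beta)$-accurate. Set
$$\varepsilon_0=\begin{cases}\varepsilon/N&\text{if }\log(1/\delta)\ge N,\\ \varepsilon/\sqrt{8N\log(2/\delta)}&\text{otherwise.}\end{cases}$$
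In both cases, $\tau=\Theta(c'\varepsilon_0\gamma/\log m)$.

Let $q_t=\log(1+\tau\widetilde F_t)$ and $f_t=\log(1+\tau F_t)$. For each $j\in[N]$, run AboveThreshold on $(q_t)$ with threshold $j\gamma/8$, privacy parameter $\varepsilon_0$ and $\Delta=5\tau$. Release $(e^{j\gamma/8}-1)/\tau$, where $j$ is the largest index that has fired, or zero if none has.

*Accuracy.* When the tracker is accurate, $|q_t-f_t|\le2\tau$. For small enough $c'$, all tests have error at most $\gamma/8$, except with probability $1/m$. Since $f_t$ is nondecreasing and lies in $[0,N\gamma/8]$, the released index satisfies $|j\gamma/8-f_t|\le\gamma/2$. The release is therefore within $\gamma F_t+\gamma/\tau$ of $F_t$, and $\gamma/\tau=O(H/\varepsilon)$.

*Space.* Laplace noise has bounded density and exponential tails. Storing each noisy threshold to $O(\log(mN/\beta))=O(H)$ bits therefore changes the law of the firing times by at most $\beta$ in total variation. The total space is $O(HS+H^2)$.

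*Privacy.* Fix two neighbors. Except with probability $2\beta$ over its coins, the tracker is accurate on both. For such coins the sequences $(q_t)$ are at distance at most $5\tau$, since $f_t$ has sensitivity at most $\tau$. Composition gives privacy $(\varepsilon,0)$ in the first case and $(\varepsilon,\delta/2)$ in the second. Bad coins and finite precision add at most $2\beta+(1+e)\beta\le6\beta$ to the second parameter.

In the second case, $6\beta\le\delta/2$, which proves the privacy claim. In the first case, purify the vector of firing times, which has $(m+1)^N$ possible values. A uniform vector can be sampled before the stream begins, so the algorithm remains online. The total probability of an accuracy failure is at most $2\beta+2/m\le3/m$. ∎
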